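# A Gap-Free Lagrangean Decomposition for Robust Matroid Optimization with Similarly Ordered Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider min-max problems over the bases of a matroid whose uncertainty set is a sum of axis-parallel ellipsoids, budgeted sets or related sets. Enumeration methods for such problems take time exponential in the number of summands. We give a polynomial algorithm for any number of summands, provided that their deviation vectors are sorted by one common order. It is exact for budgeted sets, and for ellipsoids it reaches additive error ε in time polynomial in the input size and log(1/ε). With two orders, the problem is *NP*-hard.

The result follows from a general theorem. A linear function of $x$ plus a function of $Ax$ with diminishing returns can be minimized over a binary set $X$ with polynomially many linear optimizations, if the integer vector $Ax$ has entries of polynomial range and adjacent vertices of $\operatorname{conv}(X)$ have comparable images. The proof uses a Lagrangean decomposition that has no duality gap precisely under this adjacency condition. We also obtain a strongly polynomial algorithm for the quadratic minimum spanning tree problem with a Monge cost matrix.

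## 1 Introduction

When the costs of a combinatorial problem are only known to lie in a set $\mathcal U$, robust optimization asks for a solution whose worst cost is smallest. This leads to the problem

$$\min_{x\in X}\ \max_{c\in\mathcal U}\ c^\top x, \tag{R}$$

where $X\subseteq\{0,1\}^n$. The basic question is which sets $\mathcal U$ allow an efficient algorithm for (R) when linear optimization over $X$ is easy.

Baumann, Buchheim, and Ilyina [4] approach (R) by Lagrangean decomposition [17]. One subproblem contains the nonlinear objective, and the other is a linear problem over $X$. Their bound has a duality gap, which they close by branching. For example, when one of two parallel edges with mean zero and unit variance must be chosen, the optimum is $1$ and the bound is at most $1/\sqrt2$. Nevertheless, their method clearly outperforms a specialized polynomial algorithm on spanning tree instances. We ask when such a decomposition can be made exact while both subproblems stay tractable, and which new problems it then solves.

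**Objectives of Fixed Rank.** For one axis-parallel ellipsoid, the robust spanning tree problem is solved by enumerating the breakpoints of a parametric problem [18, 21]. More generally, a concave function of $N$ linear forms can be minimized over a matroid in time $n^{O(N)}$; see Onn [22] and, for other polytopes with few edge directions, Onn and Rothblum [23]. One budgeted set requires $n+1$ linear problems [6]. For a sum of $N$ budgeted sets, Dokka et al. [9] solve $(n+1)^N$ linear problems. Such a sum models a weighted average of $N$ worst cases. The multi-band model of [7] is likewise tractable for a fixed number of bands.

Corollary 4 of the preprint [9] asserts polynomial solvability over matroids for an unbounded number of budgeted sets. Theorem 8 below shows that this needs a restriction on the deviations, unless *P* = *NP*.

**Submodular and Quadratic Objectives.** The objectives above are submodular, which yields strong cutting planes [2, 29]. However, minimizing a general submodular function requires superpolynomially many evaluations under a cardinality constraint [26] or a spanning tree constraint [15]. The quadratic minimum spanning tree problem is *NP*-hard [1]. For its known tractable cases, such as doubly graded cost matrices, see [8].

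**Our Contribution.** We study objectives $c^\top x+g(Ax)$, where $A$ is an integer matrix and $g$ has diminishing returns. Our decomposition has one multiplier for each possible level of each entry of $Ax$. We show that it is exact for all $c$ and $g$ if and only if adjacent vertices of $\operatorname{conv}(X)$ have comparable images under $A$. In that case the problem can be solved in oracle time polynomial in the size of $A$ and the number of levels. The rank of $A$ is not restricted. Taking $X=\{0,1\}^n$ and $A=I$ gives submodular function minimization.

For matroid bases, the condition holds when $(Ax)_j=x_j+\dots+x_n$. There are then $O(n^2)$ levels, whatever the size of the cost data. To our knowledge, the following consequences are new.

- Problem (R) over a matroid can be solved to additive error ε, in time polynomial in the input size and $\log(1/\varepsilon)$, for any sum of axis-parallel ellipsoids and budgeted sets with similarly ordered deviations.
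- Every rational set function satisfying two four-point inequalities can be minimized over the bases of any matroid in strongly polynomial oracle time. This includes quadratic functions with a Monge matrix and an arbitrary linear term.
- Problem (R) over a matroid is polynomially solvable for a full-dimensional class of correlated ellipsoids, specified in Theorem 7.

Section 2 develops the decomposition and the algorithm. Section 3 contains the applications. It also shows that the problem becomes *NP*-hard if we allow two orders, replace spanning trees by paths, or drop either four-point inequality.

## 2 A Lagrangean Decomposition by Levels

Let $X\subseteq\{0,1\}^n$ be nonempty and given by a linear optimization oracle, and let $A\in\mathbb Z^{k\times n}$. We consider

$$\mathrm{OPT}=\min_{x\in X}\ c^\top x+g(Ax), \tag{P}$$

where $g$ is given by a value oracle on a finite set $L\subseteq\mathbb Z^k$ containing $AX$. We write $\wedge$ and $\vee$ for the componentwise minimum and maximum. We use three assumptions.

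**(A1)** $L$ is closed under $\wedge$ and $\vee$. For distinct $y\le y'$ in $L$, there is an index $j$ with $y+e_j\in L$ and $y+e_j\le y'$.

**(A2)** $g$ has *diminishing returns* [25]: if $y\le y'$ and all four arguments lie in $L$, then
$$g(y+e_j)-g(y)\ \ge\ g(y'+e_j)-g(y').$$

**(A3)** If $x$ and $x'$ are adjacent vertices of $\operatorname{conv}(X)$, then $Ax\le Ax'$ or $Ax\ge Ax'$.

Every integer box satisfies (A1). The set $AX$ need not be closed under $\wedge$ and $\vee$, and for matroids it usually is not.

Let $\alpha$ and $\beta$ be the least and the greatest element of $L$, and normalize $g(\alpha)=0$. A *level* is a pair of integers $(j,l)$ with $\alpha_j<l\le\beta_j$. Let $m$ be the number of levels. As is usual for functions on products of chains [3], we encode $y\in L$ by $u(y)\in\{0,1\}^m$, where $u_{jl}(y)=1$ if and only if $y_j\ge l$. Then

$$u(y\wedge y')+u(y\vee y')=u(y)+u(y'). \tag{1}$$

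The supports of the vectors $u(y)$ are closed under union and intersection, and they include the empty and the full set. Hence $u(L)$ consists of all binary vectors satisfying certain inequalities $u_{jl}\le u_{j'l'}$. We assume that $L$ is given by these inequalities, and we let $O\subseteq[0,1]^m$ be the polytope they define. Rounding a point $u\in O$ at a uniformly random threshold writes it as a convex combination of vectors $u(y)$, where the $y$ form a chain in $L$.

We introduce a copy $y$ of $Ax$ and relax the equations $u(y)=u(Ax)$. For every $\lambda\in\mathbb R^m$, this gives the lower bound

$$LD(\lambda)=\min_{y\in L}\big(g(y)-\lambda^\top u(y)\big)\ +\ \min_{x\in X}\big(c^\top x+\lambda^\top u(Ax)\big)\ \le\ \mathrm{OPT}. \tag{2}$$

For arbitrary $\lambda$, the right-hand subproblem is *NP*-hard even under (A3), as the proof of Theorem 9 shows. We take from [4] the idea of confining the multipliers to a cone on which this subproblem is tractable. Our cone is

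$$\mathcal K=\{\lambda\in\mathbb R^m\mid \lambda_{jl}\ge\lambda_{j,l+1}\text{ whenever both levels exist}\}.$$

We call $\lambda\in\mathcal K$ *strict* if all these inequalities are strict. Multipliers that do not depend on $l$ correspond to an ordinary decomposition, which relaxes $y=Ax$.

### 2.1 The Nonlinear Subproblem

By (A1), every chain in $L$ extends to a chain $\alpha=y^0<y^1<\dots<y^m=\beta$ of unit steps. Each step reaches one new level $(j,l)$. The *greedy vector* of the chain assigns to this level the increment $g(y^i)-g(y^{i-1})$. Let $\Lambda$ be the convex hull of all greedy vectors. Part (i) of the next lemma is the classical argument of Edmonds [10].

**Lemma 1.** *Assume (A1) and (A2), and let $\lambda$ be the greedy vector of $y^0<\dots<y^m$. Then*

*(i) $\lambda^\top u(y)\le g(y)$ for all $y\in L$, with equality on the chain;*

*(ii) $\lambda\in\mathcal K$.*

*Proof.* Suppose that step $i$ reaches level $(j,l)$. The difference $y\wedge y^i-y\wedge y^{i-1}$ is $e_j$ if $y_j\ge l$, and zero otherwise. In the first case, (A2) gives
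$$g(y\wedge y^i)-g(y\wedge y^{i-1})\ge\lambda_{jl}.$$
Summing over $i$ proves the inequality in (i). Equality on the chain holds by definition.

Both $\lambda_{jl}$ and $\lambda_{j,l+1}$ are increments in direction $e_j$, and the second is taken at a larger point. So (ii) follows from (A2). □

Applying (i) and (1) to a chain through $y\wedge y'$ and $y\vee y'$ shows that $g$ is submodular on $L$. The left-hand subproblem of (2) thus minimizes a submodular function over a ring family. This can be done in strongly polynomial oracle time [16, 24].

The function $\hat g(u)=\max_{\lambda\in\Lambda}\lambda^\top u$ on $O$ is the Lovász extension [19]. If $u=\sum_i\nu_i\,u(z^i)$ is a convex combination along a chain, Lemma 1 gives

$$\hat g(u)=\sum_i\nu_i\,g(z^i). \tag{3}$$

The maximum is attained by the greedy vector of any maximal chain containing the $z^i$.

### 2.2 The Combinatorial Subproblem

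For $\lambda\in\mathcal K$, the right-hand subproblem of (2) is a concave minimization problem of rank up to $k+1$. We solve it through the value function

$$V(t)=\min_{x\in X}\ (c+A^\top t)^\top x,\qquad t\in\mathbb R^k.$$

The following lemma is a comparative statics argument in the style of Topkis [28]. For matroids, it can also be derived from discrete conjugacy [20].

**Lemma 2.** *Under (A3), the function $V$ is submodular on $\mathbb R^k$.*

*Proof.* Let $x$ be optimal at $t$, and let $\delta>0$. We claim that some $x'$ with $Ax'\le Ax$ is optimal at $t+\delta e_i$.

Increase $t_i$ continuously, and keep $x$ as long as it is optimal. Suppose that $x$ ceases to be optimal immediately after some parameter value. Then $x$ does not minimize $(Ax)_i$ over the optimal face at that value. This face therefore contains a neighbor $x'$ of $x$ with $(Ax')_i<(Ax)_i$, and (A3) gives $Ax'\le Ax$. We continue with $x'$. Since $(Ax)_i$ decreases strictly, there are finitely many replacements, which proves the claim.

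The function $s\mapsto V(t+se_j)$ is piecewise linear. Wherever it is differentiable, its derivative equals $(Ax)_j$ for every optimal $x$. By the claim, the derivative at $t+\delta e_i+se_j$ is at most the derivative at $t+se_j$, for all but finitely many $s$. Integration gives, for $\delta'>0$,
$$V(t+\delta e_i+\delta'e_j)-V(t+\delta e_i)\ \le\ V(t+\delta'e_j)-V(t).$$
On a product of chains, these inequalities imply submodularity [28]. □

**Theorem 1.** *Assume (A1) and (A3), and let $\lambda\in\mathcal K$. Then the problem*

$$\min_{x\in X}\ c^\top x+\lambda^\top u(Ax) \tag{4}$$

*reduces to one submodular minimization over a ring family on $m$ elements. Each function value requires one linear optimization over $X$. If $\lambda$ is strict, then the set*
$$Y(\lambda)=\{Ax\mid x\text{ is optimal for (4)}\}$$
*is closed under $\wedge$ and $\vee$.*

*Proof.* Rows with $\alpha_j=\beta_j$ are constant on $X$ and can be ignored. For the other rows, put $\lambda_{j,\alpha_j}=\lambda_{j,\alpha_j+1}+1$ and $\lambda_{j,\beta_j+1}=\lambda_{j,\beta_j}-1$. For integers $z\in[\alpha_j,\beta_j]$, define
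$$\varphi_j(z)=\sum_{l=\alpha_j+1}^{z}\lambda_{jl},\qquad t_j(z)=\tfrac12(\lambda_{jz}+\lambda_{j,z+1}).$$
Then $\lambda^\top u(y)=\sum_j\varphi_j(y_j)$. Since $\lambda\in\mathcal K$, each $t_j$ is nonincreasing and

$$\varphi_j(z')\le\varphi_j(z)+t_j(z)(z'-z). \tag{5}$$

If $\lambda$ is strict, equality holds only for $z'=z$.

For integer vectors $\alpha\le y\le\beta$, let $t(y)=(t_j(y_j))_j$ and
$$\begin{aligned}H(y)&=\min_{x\in X}\ c^\top x+\sum_j\Big(\varphi_j(y_j)+t_j(y_j)\big((Ax)_j-y_j\big)\Big)\\&=V(t(y))+\sum_j\big(\varphi_j(y_j)-t_j(y_j)\,y_j\big).\end{aligned}$$
The map $y\mapsto t(y)$ interchanges $\wedge$ and $\vee$, and the last sum is separable. By Lemma 2, $H$ is submodular on the box.

If $x$ attains $H(y)$, then (5) gives $H(y)\ge c^\top x+\lambda^\top u(Ax)$. Conversely, $H(Ax)\le c^\top x+\lambda^\top u(Ax)$ for every $x\in X$. Hence the minimum of $H$ is the optimal value of (4), and every element of $Y(\lambda)$ minimizes $H$. Moreover, if $y$ minimizes $H$ and $x$ attains $H(y)$, then $x$ is optimal for (4).

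If $\lambda$ is strict, this last pair satisfies $Ax=y$, by the equality case of (5). So $Y(\lambda)$ is the set of minimizers of a submodular function, and is therefore closed under $\wedge$ and $\vee$. □

### 2.3 Exactness of the Bound

By Lemma 1, the multipliers supplied by $g$ lie in $\mathcal K$. By Theorem 1, strict multipliers in $\mathcal K$ select a sublattice of $AX$. Together, these two facts close the gap.

**Theorem 2.** *Under (A1)–(A3), there is a $\lambda^*\in\Lambda\subseteq\mathcal K$ with*
$$LD(\lambda^*)=\min_{x\in X}\big(c^\top x+\lambda^{*\top}u(Ax)\big)=\mathrm{OPT}.$$

*Proof.* For $\lambda\in\Lambda$, the left-hand subproblem of (2) has value zero by Lemma 1. This gives the first equation.

Assume first that all greedy vectors are strict. Consider the finite zero-sum game in which the minimizer chooses $x\in X$, the maximizer chooses a greedy vector $\lambda$, and the payoff is $c^\top x+\lambda^\top u(Ax)$. Let $v$ be its value. Take optimal mixed strategies, let $\lambda^*\in\Lambda$ be the mean of the maximizer's strategy, and let $\bar u$ be the mean of $u(Ax)$ under the minimizer's strategy. The minimax theorem gives three facts:

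- $LD(\lambda^*)=v$;
- $\bar u$ is a convex combination of vectors $u(y)$ with $y\in Y(\lambda^*)$;
- $\lambda^*$ maximizes $\lambda^\top\bar u$ over $\Lambda$, so that $\hat g(\bar u)=\lambda^{*\top}\bar u$.

Among all convex combinations $\bar u=\sum_{y\in Y(\lambda^*)}\nu_y\,u(y)$, choose one that maximizes $\sum_y\nu_y(\mathbf 1^\top y)^2$. Its support is a chain. Otherwise we could move equal weight from two incomparable points to their meet and join, which lie in $Y(\lambda^*)$ by Theorem 1. This preserves $\bar u$ by (1) and strictly increases the sum.

Now (3) yields
$$\sum_y\nu_y\,g(y)=\hat g(\bar u)=\sum_y\nu_y\,\lambda^{*\top}u(y).$$
Hence some $y\in Y(\lambda^*)$ satisfies $g(y)\le\lambda^{*\top}u(y)$. Let $x$ be optimal for (4) at $\lambda^*$ with $Ax=y$. Then
$$\mathrm{OPT}\le c^\top x+g(y)\le v=LD(\lambda^*)\le\mathrm{OPT}.$$

In the general case, put $\lambda^0_{jl}=-l$ and replace $g(y)$ by $g(y)+\varepsilon\lambda^{0\top}u(y)$, where $\varepsilon>0$. This preserves (A2) and adds $\varepsilon\lambda^0$ to every greedy vector, making it strict. The first part gives optimal multipliers $\lambda_\varepsilon+\varepsilon\lambda^0$ with $\lambda_\varepsilon\in\Lambda$. Since $\Lambda$ is compact and $X$ is finite, any accumulation point of $\lambda_\varepsilon$ for $\varepsilon\to0$ has the required property. □

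Condition (A3) is also necessary, even if all multipliers are admitted.

**Theorem 3.** *Assume that (A1) holds and (A3) fails. Let $g(y)=\psi(\mathbf 1^\top y)$ with $\psi$ strictly concave. Then $g$ satisfies (A2), and for some $c$ we have $\sup_{\lambda\in\mathbb R^m}LD(\lambda)<\mathrm{OPT}$.*

*Proof.* Concavity of $\psi$ gives (A2). Let $x,x'$ be adjacent vertices such that $y=Ax$ and $y'=Ax'$ are incomparable. Choose $c$ so that $x$ and $x'$ have the same objective value. Adding a large multiple of a linear function minimized exactly on their edge makes both optimal.

In (2), average the left-hand objective over $y\wedge y'$ and $y\vee y'$, and the right-hand objective over $x$ and $x'$. The multipliers cancel by (1), so that
$$LD(\lambda)\le\mathrm{OPT}-\tfrac12\big(g(y)+g(y')-g(y\wedge y')-g(y\vee y')\big).$$
The subtracted term is independent of $\lambda$, and it is positive by strict concavity. □

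### 2.4 A Polynomial Algorithm

We use two known results.

- Consider rational polyhedra with a known bound on the encoding length of each defining inequality, or of each generating point and ray. For these, linear optimization and separation are polynomially equivalent. A separation oracle also suffices to find a point in a nonempty polyhedron in polynomial time [16, Section 6.4].
- Given $w\in\mathbb Q^d$ and $M\in\mathbb N$, one can compute an integer vector $\tilde w$ such that $\tilde w^\top b$ and $w^\top b$ have the same sign for all integer $b$ with $\|b\|_1<M$. The encoding length of $\tilde w$ and the number of arithmetic operations are polynomial in $d$ and $\log M$ [11].

**Theorem 4.** *Assume (A1)–(A3), and let $c$ and $g$ be rational. Then (P) can be solved in oracle-polynomial time. The numbers of oracle calls and arithmetic operations are bounded by a polynomial in $n$, $m$ and the encoding length of $A$, independently of $c$ and $g$.*

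*Proof.* Define
$$P=\operatorname{conv}\{(x,u(Ax))\mid x\in X\}+\operatorname{cone}\{(0,e_{jl}-e_{j,l+1})\},\qquad Q=P\cap(\mathbb R^n\times O).$$
A linear function $(c',\lambda)$ is unbounded below along one of the listed rays if $\lambda\notin\mathcal K$. Otherwise it can be minimized over $P$ by Theorem 1. Hence we can separate over $P$, and thus over $Q$, in polynomial time. Neither polyhedron depends on $c$ or $g$.

Let $F(x,u)=c^\top x+\hat g(u)$, and take $\lambda^*$ from Theorem 2. On $Q$ we have

$$F(x,u)\ \ge\ c^\top x+\lambda^{*\top}u\ \ge\ \mathrm{OPT}. \tag{6}$$

An optimal solution of (P) gives equality, so $\min_QF=\mathrm{OPT}$.

Let $Q^*$ be the set of minimizers. The second inequality in (6) is tight on a face of $Q$. By (3) and convexity, the first is tight exactly when
$$u\in\operatorname{conv}\{u(y)\mid g(y)=\lambda^{*\top}u(y)\},$$
which is a 0/1-polytope. Therefore $Q^*$ is a polytope described by inequalities of encoding length polynomial in $n+m$.

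We run the algorithm of [16] to find a point of $Q^*$, answering each separation query $\bar p=(\bar x,\bar u)$ as follows. If $\bar p\notin Q$, we separate it from $Q$. Otherwise we compute $F(\bar p)$ and a greedy vector $\lambda$ attaining $\hat g(\bar u)$, and we put $w=(c,\lambda)$. If $\bar p\notin Q^*$, then
$$w^\top p\le F(p)<F(\bar p)=w^\top\bar p\qquad\text{for all }p\in Q^*.$$
We return the vector $\tilde w$ of [11], choosing $M$ so that the sign of $w^\top(p-\bar p)$ is preserved for every vertex $p$ of $Q^*$. A value of $\log M$ polynomial in $n+m$ and the encoding length of $\bar p$ suffices.

All answers are correct unless some query already lies in $Q^*$. We stop the algorithm when its polynomial time bound is reached. Either a query or the output then lies in $Q^*$. The smallest value of $F$ among those of these points that belong to $Q$ is therefore OPT.

To obtain a solution, we fix the variables one by one, keeping the problem feasible and its optimal value unchanged. Each fixing restricts $\operatorname{conv}(X)$ to a face. This preserves (A3), and the linear oracle can enforce it by a large penalty. □

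Sums of square roots are not known to be comparable in polynomial time. For such objectives we use the following variant.

**Corollary 1.** *Assume (A1)–(A3), let $c$ be rational, and suppose that $g$ can be evaluated to any error $\eta$ in time polynomial in the input size and $\log(1/\eta)$. Then a solution of value at most $\mathrm{OPT}+\varepsilon$ can be found in oracle time polynomial in the input size, $m$ and $\log(1/\varepsilon)$.*

*Proof.* Let $g_\eta$ be a fixed rational approximation of $g$ with error at most $\eta/2$, and put
$$\tilde g(y)=g_\eta(y)-\eta\big(\mathbf 1^\top(y-\alpha)\big)^2.$$
For distinct $y\le y'$, the quadratic term satisfies the inequality in (A2) with slack at least $2\eta$. This covers the four rounding errors, so $\tilde g$ satisfies (A2). Since $|\tilde g-g|\le\eta(m^2+1)$, it suffices to apply Theorem 4 to $\tilde g$ with $\eta=\varepsilon/(2m^2+2)$. □

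## 3 Applications

From now on, $A$ computes the *tail counts* of the first $k\le n$ variables:
$$y_j=(Ax)_j=x_j+\dots+x_k,\qquad j=1,\dots,k.$$
Let $L_*$ be the set of tail count vectors of all binary vectors. With $y_{k+1}=0$, it consists of the integer solutions of $0\le y_j-y_{j+1}\le1$. Let $L_r$ be its subset with $y_1=r$. The order on $L_r$ is Gale's order on $r$-element sets [12]. Both sets have $O(k^2)$ levels, and the inequalities defining $O$ are obtained directly from the difference constraints.

**Lemma 3.** *The sets $L_*$ and $L_r$ satisfy (A1). If adjacent vertices of $\operatorname{conv}(X)$ differ in at most two of the first $k$ coordinates, then (A3) holds.*

*Proof.* Difference constraints are preserved by $\wedge$ and $\vee$. Let $y\le y'$ be distinct, and put $x_j=y_j-y_{j+1}$. Take a maximal interval $[p,q]$ of indices with $y_j<y'_j$. Then $x_q=0$, and either $p=1$ or $x_{p-1}=1$. Let $j$ be the first index in $[p,q]$ with $x_j=0$. Then $j=1$ or $x_{j-1}=1$, so $y+e_j\in L_*$, and $y+e_j\le y'$. In $L_r$ we have $p>1$, so $y_1$ is unchanged.

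Up to sign, an edge changes the first $k$ coordinates by $0$, $e_i$, $e_i+e_j$, or $e_j-e_i$ with $i<j$. All these vectors have nonnegative tail sums. □

The condition holds with $k=n$ for the bases and for the independent sets of a matroid [14, 24]. It also holds for the matchings of a graph, if the first $k$ coordinates indicate the covered nodes and the others indicate the edges. Indeed, adjacent matchings differ in a single path or cycle [24]. In this case the next theorem allows uncertain node costs together with certain edge costs.

### 3.1 Sums of Uncertainty Sets

Suppose that only the first $k$ cost coefficients are uncertain. Let $a\in\mathbb R^k_+$ be a *deviation vector*. A *budget set* has the form
$$\Big\{(a_i\zeta_i)_i\ \Big|\ \zeta\in[-1,1]^k,\ \sum_i\rho(|\zeta_i|)\le\Gamma\Big\},$$
where $\Gamma>0$ and $\rho:[0,1]\to\mathbb R_+$ is continuous and convex with $\rho(0)=0$. This includes:

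- axis-parallel ellipsoids, for $\rho(\zeta)=\zeta^2$ and $\Gamma=1$;
- their intersections with a box as in [5], for $\rho(\zeta)=\zeta^2$ and $\Gamma>1$;
- the budgeted sets of [6], for $\rho(\zeta)=\zeta$.

A *profile set* is the convex hull of the vectors $(a_i\zeta_i)_i$, where $\zeta$ runs through the permutations of given numbers $\pi_1\ge\dots\ge\pi_k$. It prescribes the whole histogram of the relative deviations, and so is a multi-band model with up to $k$ bands. On binary vectors, a budgeted set has the same worst-case cost as a profile of the form $(1,\dots,1,\theta,0,\dots,0)$ with $0\le\theta\le1$.

Deviation vectors are *similarly ordered* if one numbering of the coordinates makes all of them nondecreasing. If such a numbering exists, sorting their sum finds it.

**Theorem 5.** *Suppose that adjacent vertices of $\operatorname{conv}(X)$ differ in at most two uncertain coordinates. Let*
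$$\mathcal U=c_0+\mathcal U_1+\dots+\mathcal U_N,$$
*where the $\mathcal U_i$ are budget sets or profile sets with rational data and similarly ordered deviation vectors. Assume that their support functions can be evaluated to any precision in polynomial time.*

*Then (R) can be solved to additive error $\varepsilon$ in oracle time polynomial in the input size, including $N$, and in $\log(1/\varepsilon)$. If all summands are profile sets or budgeted sets, it can be solved exactly in strongly polynomial oracle time.*

*Proof.* Number the coordinates in the common order, and use $L=L_*$. Support functions add under Minkowski sums, and (A2) is preserved by addition. By Lemma 3 and Corollary 1, it suffices to verify (A2) for each summand. Put $a_0=0$.

For a profile set, the worst case assigns $\pi_l$ to the $l$-th largest selected deviation. Thus

$$g(y)=\sum_j(a_j-a_{j-1})(\pi_1+\dots+\pi_{y_j})=\lambda^\top u(y), \tag{7}$$

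where $\lambda_{jl}=(a_j-a_{j-1})\pi_l$ defines a vector in $\mathcal K$. This gives (A2). If all summands are of this type, (R) is an instance of (4), and Theorem 1 proves the last assertion.

For a budget set, put $w(t,a)=\max_{0\le\zeta\le1}(a\zeta-t\rho(\zeta))$. Convex duality applies because $\zeta=0$ is strictly feasible. Since $w(t,0)=0$ for $t\ge0$, it gives
$$g(y)=\min_{t\ge0}G(t,y),\qquad G(t,y)=t\Gamma+\sum_jd_j(t)\,y_j,$$
where $d_j(t)=w(t,a_j)-w(t,a_{j-1})$.

We claim that each $d_j$ is nonincreasing, that is,
$$w(t',a')+w(t,a)\le w(t,a')+w(t',a)\qquad\text{for }t\le t',\ a\le a'.$$
Let $\zeta'$ and $\zeta$ attain the two maxima on the left. On the right, use the larger of them for $(t,a')$ and the smaller for $(t',a)$. The sum grows by $(t'-t)(\rho(\zeta')-\rho(\zeta))$ if $\zeta'\ge\zeta$, and by $(a'-a)(\zeta-\zeta')$ otherwise. Both amounts are nonnegative, since $\rho$ is nondecreasing.

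Now let $y\le y'$, let $t$ and $t'$ attain $g(y+e_j)$ and $g(y')$, and put $\sigma=g(y+e_j)+g(y')$. If $t\le t'$, then
$$g(y)+g(y'+e_j)\le G(t,y)+G(t',y'+e_j)=\sigma+d_j(t')-d_j(t)\le\sigma.$$
If $t>t'$, then
$$g(y)+g(y'+e_j)\le G(t',y)+G(t,y'+e_j)=\sigma+\sum_i\big(d_i(t)-d_i(t')\big)(y'_i-y_i)\le\sigma.$$
This proves (A2). □

For the uncorrelated ellipsoids of [4], we obtain a characterization.

**Corollary 2.** *Let all members of $X$ have the same cardinality. The decomposition (2), with tail counts taken in the order of the variances, is exact for all axis-parallel ellipsoids if and only if $X$ is the set of bases of a matroid.*

*Proof.* Sufficiency follows from Theorem 2 and the preceding proof. If $X$ is not a set of bases, then $\operatorname{conv}(X)$ has an edge $[x,x']$ such that $x-x'$ has at least two positive entries [14]. Number the coordinates so that these are the first and the last. Then $(Ax)_n>(Ax')_n$ and $(Ax)_2<(Ax')_2$, so (A3) fails. For the variances $1,2,\dots,n$, the risk term is $\sqrt{\mathbf 1^\top Ax}$, and Theorem 3 applies. □

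### 3.2 Supnick Functions and Quadratic Spanning Trees

Let $f$ be a function on the $r$-element subsets of $\{1,\dots,n\}$. For a set $R$ of size $r-2$, write
$$D(hi|jl)=f(R\cup\{h,i\})+f(R\cup\{j,l\}).$$
We call $f$ a *Supnick function* if

$$D(hi|jl)\ \le\ D(hj|il)\ \le\ D(hl|ij) \tag{8}$$

for all $R$ and all $h<i<j<l$ outside $R$. For $r=2$, this is Supnick's condition from the traveling salesman problem [27]. Linear functions satisfy (8) with equality, so arbitrary linear costs may be added.

**Theorem 6.** *A rational Supnick function, given by a value oracle, can be minimized over the bases of any matroid of rank $r$, given by an independence oracle, in strongly polynomial oracle time.*

*Proof.* A *raise* replaces an element of a set by a larger element outside it. Consider two raises of a set $S$ that involve four distinct elements. Let $S_1$ and $S_2$ be the results of the single raises, and let $S_{12}$ be the result of both. Then

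$$f(S)+f(S_{12})\le f(S_1)+f(S_2). \tag{9}$$

Indeed, the raises $h\to l$ and $i\to j$ give the first inequality in (8). The raises $h\to i$ and $j\to l$ give the second. The raises $h\to j$ and $i\to l$ give the inequality between the outer terms.

Regard $f$ as a function on $L_r$. The unit step $e_j$ is the raise $j-1\to j$. So (A2) requires that
$$f(T\cup\{j\})-f(T\cup\{j-1\})$$
does not increase when $T$ is replaced by a set $T'$ with componentwise larger tail counts. Here $T$ and $T'$ have size $r-1$ and avoid $j-1$ and $j$.

When both sets are sorted increasingly, each element of $T$ is at most the corresponding element of $T'$. We can thus turn $T$ into $T'$ by raises within $T\cup T'$, always treating the last position at which the sets differ. By (9), none of these raises increases the difference. The result follows from Lemma 3 and Theorem 4, with the greedy algorithm as the linear oracle. □

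For a symmetric matrix $W$, the function $c^\top x+x^\top Wx$ satisfies (8) whenever

$$W_{hi}+W_{jl}\le W_{hj}+W_{il}\le W_{hl}+W_{ij}\qquad(h<i<j<l). \tag{10}$$

This condition does not involve the diagonal. Recall that $W$ is a *Monge matrix* if $W_{ip}+W_{jq}\le W_{iq}+W_{jp}$ for $i<j$ and $p<q$. The symmetric part of a Monge matrix is again Monge. It satisfies (10), as one sees from rows $h,l$ with columns $i,j$, and from rows $h,i$ with columns $j,l$.

**Corollary 3.** *The quadratic minimum spanning tree problem with a rational Monge matrix and arbitrary rational linear costs is solvable in strongly polynomial time.*

An example is $W_{ij}=\phi(a_i-a_j)$, where $\phi$ is convex and $a_i$ is any numerical attribute of edge $i$. The objective then trades the cost of a tree against the dispersion of this attribute.

### 3.3 Correlated Ellipsoidal Uncertainty

For an ellipsoid with center $c_0$ and positive definite covariance matrix $\Sigma$, the objective of (R) is $c_0^\top x+\sqrt{x^\top\Sigma x}$. In general, this problem is strongly *NP*-hard even without constraints [4].

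**Theorem 7.** *Let $X$ be the set of bases of a matroid of rank $r\ge1$, given by an independence oracle. Let $c_0$ and $\Sigma$ be integer, and let $\Sigma$ satisfy (10).*

*(i) If $c_0\ge0$, then (R) has a fully polynomial approximation scheme.*

*(ii) If no raise of an $r$-element set decreases $x^\top\Sigma x$, then (R) can be solved exactly in polynomial time for every $c_0$.*

*Proof.* Put $v(x)=x^\top\Sigma x$. Then $1\le v(x)\le\bar v:=\sum_{ij}|\Sigma_{ij}|$ on $X$.

For (i), we use the usual geometric grid, as in [21]. Let $t$ run through the powers of $1+\varepsilon$ in $[1,(1+\varepsilon)\sqrt{\bar v}]$. For each $t$, minimize $c_0^\top x+v(x)/(2t)+t/2$ by Theorem 6. This expression is always at least the robust cost of $x$. For an optimal $x^*$, some $t$ lies between $\sqrt{v(x^*)}$ and $(1+\varepsilon)\sqrt{v(x^*)}$. For this $t$, the expression at $x^*$ is at most $1+\varepsilon$ times the optimum.

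For (ii), regard $v$ as a function on $L_r$. It is nondecreasing and satisfies (A2). For $y\le y'$, the increments $\delta,\delta'$ of $v$ in direction $e_j$ thus satisfy $\delta\ge\delta'\ge0$, and $v(y)\le v(y')$. Concavity gives
$$\sqrt{v(y)+\delta}-\sqrt{v(y)}\ \ge\ \sqrt{v(y')+\delta'}-\sqrt{v(y')},$$
so Corollary 1 applies to $\sqrt v$.

A nonzero difference of two objective values is an algebraic integer of degree at most four. Its conjugates are bounded in absolute value by $B=\|c_0\|_1+2\bar v$, so its own absolute value is at least $B^{-3}$. Taking $\varepsilon<B^{-3}$ yields an optimal solution. □

Condition (10) holds for $\Sigma=\operatorname{Diag}(a)-\sum_s b^s(b^s)^\top$ with any number of nondecreasing vectors $b^s$. The class in (ii) contains all positive diagonal matrices, after sorting. It is also full-dimensional. Indeed, for $b=(1,\dots,n)^\top$ and large $M$, the matrix $M\operatorname{Diag}(b)-bb^\top$ is positive definite and satisfies all the required inequalities strictly.

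### 3.4 Complexity Beyond the Assumptions

We first show that Theorem 5 needs both the common order and the condition on $X$. All problems from which we reduce are *NP*-hard [13].

**Theorem 8.** *Solving (R) to additive error $1/4$ is NP-hard in each of the following cases:*

*(i) $X$ is the set of spanning trees of a path with doubled edges, and every deviation vector is sorted by one of two orders;*

*(ii) $X$ is the set of source-sink paths in a series-parallel digraph, and all deviation vectors are similarly ordered.*

*This holds for sums of axis-parallel ellipsoids and for sums of budgeted sets. It also holds for two profile sets in case (i), and for a single profile set in case (ii).*

*Proof.* We reduce from the maximum cut problem in a graph $G$ with edge set $E$. We may assume that all degrees are at least two. For each incidence of a node $v$ and an edge $e$, create two parallel edges $(v,e,0)$ and $(v,e,1)$, and connect these pairs in series. A spanning tree then chooses one bit $s_{ve}$ per incidence.

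The first order has one block per node $v$. It lists the edges $(v,e,0)$ before the edges $(v,e,1)$. The second order has one block per edge $e=vw$, listed as
$$(v,e,0),\ (w,e,1),\ (v,e,1),\ (w,e,0).$$
In a block of $d$ pairs, the tail count starting at the second half of the block is $C+s$, where $C$ is a constant and $0\le s\le d$. For a node block, $s=\sum_es_{ve}$. For an edge block, $s=s_{ve}+1-s_{we}$.

For each block, use a summand whose deviation vector is $\omega$ times the indicator of this tail. Its worst-case cost is $\omega\psi(C+s)$, where we can take

- $\psi(z)=\sqrt z$ for an ellipsoid;
- $\psi(z)=\min\{z,C+1\}$ for a budgeted set;
- $\psi(z)=\sum_{l\le z}(n-l+1)$ for a profile set.

Subtract the affine function of $s$ that agrees with this cost at $s=0$ and $s=d$. Up to a constant, this can be done through $c_0$. The remainder is zero for $s\in\{0,d\}$ and positive in between.

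Choose $\omega$ so that these positive values exceed $|E|+1$ in node blocks and equal $1$ in edge blocks. An optimal tree then uses equal bits at each node, and its cost is the number of uncut edges. The weights have polynomial magnitude. For ellipsoids, we round the weights and the linear costs to rationals, changing every objective value by less than $1/4$. A solution with error at most $1/4$ still gives a maximum cut. This proves (i).

For (ii), replace each edge by a directed path of two arcs. List all first arcs in the first order, followed by all second arcs in the second order. Every path contains the same number of second arcs, so only the constants $C$ change.

Finally, by (7), the profile sets belonging to one order can be merged by adding their deviation vectors. □

Both inequalities in (8) are needed as well.

**Theorem 9.** *If only one of the two inequalities in (8) is required, minimizing $f$ over the spanning trees of a path with parallel edges is NP-hard.*

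*Proof.* For the second inequality, we reduce from exact cover by 3-sets. Create one bundle of parallel edges per element, with one edge for each triple containing that element. Number the edges so that the three edges of each triple are consecutive. Let $f$ count the tail counts $y_1,y_4,y_7,\dots$ that are not divisible by three. A tree of value zero exists if and only if there is an exact cover.

This function is separable in $y$. The tail count vectors of $R\cup\{h,j\}$ and $R\cup\{i,l\}$ are the meet and the join of those of $R\cup\{h,l\}$ and $R\cup\{i,j\}$. So the second inequality holds with equality.

For the first inequality, we reduce from vertex cover. Replace each edge $vw$ by two parallel edges labeled $v$ and $w$, and connect these pairs in series. Number the edges by label, and let $f$ count the labels used. Its minimum is the size of a smallest vertex cover.

This function is a sum of terms $\min\{1,|S\cap I|\}$, where each $I$ is an interval. Such a term contributes equally to $D(hi|jl)$ and $D(hj|il)$, unless $I\cap\{h,i,j,l\}$ is $\{h,i\}$ or $\{j,l\}$. In these two cases, the first inequality follows from concavity. □

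## 4 Conclusion

We have shown that a Lagrangean decomposition by levels is exact for all objectives with diminishing returns precisely when adjacent feasible solutions have comparable images. Optimal multipliers can then be chosen in a cone on which both subproblems are tractable. Over matroids, this removes the exponential dependence on the number of uncertainty sets whenever their deviations are similarly ordered. It also gives tractable classes of quadratic objectives and correlated ellipsoids without any bound on the rank.

The results are theoretical, and we have not tested the bounds computationally. For profile sets and budgeted sets, one submodular minimization suffices. The general algorithm relies on the ellipsoid method, and we leave open whether it can be replaced by a combinatorial one.
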